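\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\hg}{\widehat{\mathbf{g}}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\tv}{\tilde{\mathbf{v}}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ADAM}{\textsc{ADAM}$^3$}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{assum}{Assumption}
\newtheorem{deff}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\title{A Short Convergence Proof for an Adaptive Momentum Method in Non-Convex Min-Max Games}
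\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\ADAM{} is an adaptive momentum method for stochastic min-max games. Barazandeh, Tarzanagh and Michailidis showed that, under the Minty condition, $N$ iterations with mini-batches of size $m$ bring its average squared gradient norm down to $\mathcal{O}(1/N+\sigma^2/m)$. In this paper, we give a short, self-contained proof of their theorem. Its main step is one completion of a square, in which the change of the adaptive learning rates has a favorable sign and can be discarded. The same argument permits a larger step size and any summable momentum schedule. A two-dimensional example shows that the initialization assumption must be understood coordinate-wise, as it is in the original proof.
\end{abstract}

\section{Introduction}

Adaptive methods such as \textsc{Adagrad}~\cite{duchi}, \textsc{Adam}~\cite{kingma} and \textsc{AMSGrad}~\cite{reddi} give each coordinate a learning rate computed from past gradients. For min-max games, including those that arise in training generative adversarial networks, they are often combined with an optimistic step~\cite{popov,rakhlin}. The \ADAM{} algorithm of Barazandeh, Tarzanagh and Michailidis~\cite{btm} is one such combination, and Theorem~1 of~\cite{btm} gives its rate of convergence under the Minty condition.

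Several related methods have been analyzed under this condition. \cite{liu} studies optimistic \textsc{Adagrad}, and \cite{beznosikov} studies a family of scaled extra-gradient methods. In both works, the two half-steps of an iteration share one scaling matrix, which is fixed before the new gradient is sampled. \cite{dou} allows general momentum schedules in an extra-gradient version of \textsc{AMSGrad} with two gradient evaluations per iteration. \cite{bhm} extends \ADAM{} to networks, under a smaller step size. We know of no simplification of the proof in~\cite{btm}.

The difficulty with \ADAM{} is that its two half-steps use different scalings, and the second one depends on the current sample. The proof in~\cite{btm} handles this with four lemmas, a four-term expansion of the search direction and a seven-term expansion of its increment. The resulting terms call for bounds on the total variation of powers of the scaling and on the ratio of the two moment estimates.

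Our aim is to prove the theorem without these expansions and bounds. Two choices make this possible. First, we measure each step in the metric that produced it. The scaling then cancels from the term that is linear in the noise, so its dependence on the sample is harmless. Second, we compare consecutive \emph{momentum vectors} instead of consecutive search directions. The change of scaling then contributes a non-negative term, which we drop.

The underlying tools are known. Bounding the regret of an optimistic method by gradient differences is standard~\cite{rakhlin}, and \cite{wang} does so for a version of \textsc{AMSGrad}. The closest relative of our one-step inequality is \cite[Lemma~1]{hsieh}, which exploits an extrapolation step at least as long as the update step; there, momentum is absent and the learning rates are fixed before the noise is drawn. Turning a lower bound on the regret into a bound on the path length is an idea found in~\cite{anagnostides}. The telescoping of traces comes from~\cite{duchi,reddi}, and decaying momentum is treated as a summable error in~\cite{reddi,btm,dou}. Our contribution is to arrange these tools so that the adaptive scaling of \ADAM{} needs no further estimates.

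Sections~\ref{sec:problem} and~\ref{sec:alg} recall the problem and the algorithm. Section~\ref{sec:analysis} states the results, and Section~\ref{sec:example} examines the initialization on an example. The proofs are in the Appendix.

\section{Formulation of the Min-Max Problem}\label{sec:problem}

We study the game
\begin{equation}\label{eq:game}
\min_{\btheta\in\R^{p_1}}\ \max_{\balpha\in\R^{p_2}}\ F(\btheta,\balpha)=\E_{\bxi\sim\mathcal{D}}[f(\btheta,\balpha;\bxi)],
\end{equation}
with no convexity or concavity required of $F$. Put $d=p_1+p_2$. Following~\cite{btm}, the symbols $\nabla F=[\nabla_{\btheta}F,-\nabla_{\balpha}F]$ and $\nabla f=[\nabla_{\btheta}f,-\nabla_{\balpha}f]$ stand for the signed gradients on $\R^d$. We write $\|\cdot\|$ for the Euclidean norm, and $\|\y\|_H^2=\langle \y,H\y\rangle$ for a positive definite matrix $H$.

\begin{deff}[$\epsilon$-SFNE]
A random point $\y\in\R^d$ with $\E\|\nabla F(\y)\|^2\le\epsilon^2$ is called an $\epsilon$-stochastic first-order Nash equilibrium ($\epsilon$-SFNE) of Game~\eqref{eq:game}.
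\end{deff}

\section{The \texorpdfstring{\ADAM}{ADAM3} Algorithm}\label{sec:alg}

Algorithm~\ref{alg} is the method of~\cite{btm}, with its scaling written as a diagonal matrix $H_k$. The product $\odot$, the maximum and the square root act on each coordinate separately.

\begin{algorithm}[ht]
\SetKwInOut{Input}{Input}
\Input{deterministic parameters $\{\beta_{1,k}\}_{k=1}^N,\beta_2,\beta_3\in[0,1)$, $m\in\mathbb{N}$, $\eta>0$ and $\tv_0\in\R^d$}
Set $\x_0=\m_0=\vv_0=\dd_0=\mathbf{0}$\;
\For{$k=1:N$}{
$\z_k=\x_{k-1}-\eta\,\dd_{k-1}$\;
$\hg_k=\frac1m\sum_{i=1}^m\nabla f(\z_k;\bxi_k^i)$, with fresh independent samples $\bxi_k^i\sim\mathcal{D}$\;
$\m_k=\beta_{1,k}\m_{k-1}+(1-\beta_{1,k})\hg_k$\;
$\vv_k=\beta_2\vv_{k-1}+(1-\beta_2)\,\hg_k\odot\hg_k$\;
$\tv_k=\beta_3\tv_{k-1}+(1-\beta_3)\max(\tv_{k-1},\vv_k)$\;
$\dd_k=H_k^{-1}\m_k$, where $H_k=\diag(\tv_k^{1/2})$\;
$\x_k=\x_{k-1}-\eta\,\dd_k$\;
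}
\caption{\ADAM{}~\cite{btm}}\label{alg}
\end{algorithm}

\section{Convergence Analysis}\label{sec:analysis}

We work under the five assumptions of~\cite{btm}.

\begin{assum}\label{as:oracle}
At every $\x\in\R^d$, the stochastic gradient satisfies $\E[\nabla f(\x;\bxi)]=\nabla F(\x)$, $\E\|\nabla f(\x;\bxi)-\nabla F(\x)\|^2\le\sigma^2$, and $\|\nabla f(\x;\bxi)\|_\infty\le G_\infty$ almost surely.
\end{assum}

\begin{assum}[Lipschitz gradient]\label{as:lip}
The map $\nabla F$ is $L$-Lipschitz on $\R^d$.
\end{assum}

\begin{assum}[Minty condition]\label{as:minty}
Some $\x_*\in\R^d$ satisfies $\langle\nabla F(\x),\x-\x_*\rangle\ge0$ for all $\x\in\R^d$.
\end{assum}

\begin{assum}\label{as:bounded}
Almost surely, $\x_*$ and all the iterates $\x_k$ have norm at most $D/2$.
\end{assum}

\begin{assum}\label{as:init}
Every coordinate of $\tv_0$ lies in $[G_0^2,G_\infty^2]$, where $G_0>0$.
\end{assum}

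In~\cite{btm}, the last assumption is printed as $G_0^2\le\|\tv_0\|_\infty$. We have stated it in the form in which it is used there. Step~2 of that proof invokes it as $\|\tv_0^{-1/2}\|_\infty\le1/G_0$, which is our lower bound. Lemma~1 of~\cite{btm} asserts $\|\tv_k\|_\infty\le G_\infty^2$, which forces our upper bound because $\tv_k\ge\tv_0$. Section~\ref{sec:example} shows that the theorem of~\cite{btm} would be false without either bound.

Averages and maxima preserve upper bounds. Hence Assumptions~\ref{as:oracle} and~\ref{as:init} give, by induction, $\|\m_k\|_\infty\le G_\infty$ and $\|\vv_k\|_\infty,\|\tv_k\|_\infty\le G_\infty^2$. Since also $\tv_{k+1}\ge\tv_k$ in each coordinate, we have, with $\g_k:=\nabla F(\z_k)$,
\begin{equation}\label{eq:basic}
\|\m_k\|,\ \|\g_k\|\le\sqrt d\,G_\infty,\qquad G_0I\preceq H_k\preceq H_{k+1}\preceq G_\infty I .
\end{equation}
Nothing else about $H_k$ will be needed. Our only lemma is a bound along each sample path.

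\begin{lemma}\label{lem}
Under Assumptions~\ref{as:oracle}, \ref{as:bounded} and~\ref{as:init}, almost surely,
\begin{equation}\label{eq:lem}
G_0\sum_{k=1}^{N-1}\|\dd_k\|^2\le\frac{dG_\infty D^2}{\eta^2}-\frac2\eta\sum_{k=1}^{N-1}\langle\m_{k+1},\z_{k+1}-\x_*\rangle+\frac1{G_0}\sum_{k=1}^{N-1}\|\m_{k+1}-\m_k\|^2 .
\end{equation}
\end{lemma}

Up to errors caused by noise and momentum, the Minty condition makes the first sum on the right non-negative, and smoothness bounds the last term by half of the left side. This leads to the main result.

\begin{thm}\label{thm}
Suppose that Assumptions~\ref{as:oracle}--\ref{as:init} hold, $\eta\le G_0/(6L)$ and $\sum_{k=1}^N\beta_{1,k}\le B$. Then Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\frac1N\sum_{k=1}^N\E\|\nabla F(\z_k)\|^2\le\frac{C_1}{N}+\frac{C_2\sigma^2}{m},
\end{equation}
where, with $\rho=G_\infty/G_0\ge1$,
\[
C_1=G_\infty^2\Big(d+\frac{4\rho dD^2}{\eta^2}+\frac{16\rho\sqrt d\,DB}{\eta}+136\rho^2dB\Big),\qquad C_2=34\rho^2 .
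\]
\end{thm}

\begin{cor}[Theorem~1 of~\cite{btm}]\label{cor:btm}
Suppose that Assumptions~\ref{as:oracle}--\ref{as:init} hold, $\eta\le\sqrt{G_0^3/(56L^2G_\infty)}$ and $\beta_{1,k}=\beta_{1,1}\kappa^{k-1}$ with $\kappa\in(0,1)$. Then~\eqref{eq:main} holds with positive constants $C_1,C_2$ that do not depend on $N$, $m$ or $\sigma$.
\end{cor}

Indeed, here $\eta\le G_0/(\sqrt{56\rho}\,L)\le G_0/(6L)$, and we may take $B=\beta_{1,1}/(1-\kappa)$.

The statement in~\cite{btm} further requires $\beta_{1,1}\le\sqrt C/(\sqrt C+1)$, where $C=(1+\kappa)\kappa^2/(168(1-\kappa)\rho^3)$, and the constants in its proof require $\beta_{1,1}<\beta_2$. We need neither restriction. The value of $C_2$ obtained there is at least $168\rho^3$.

\begin{cor}
In the setting of Corollary~\ref{cor:btm}, let $N\ge2C_1\epsilon^{-2}$ and $m\ge2C_2\sigma^2\epsilon^{-2}$. Then the right side of~\eqref{eq:main} is at most $\epsilon^2$, so one of $\z_1,\dots,\z_N$ is an $\epsilon$-SFNE. The smallest such $N$ and $m$ use $Nm=\mathcal{O}(\epsilon^{-4})$ stochastic gradients.
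\end{cor}

\section{A Synthetic Example}\label{sec:example}

This section only explains the form of Assumption~\ref{as:init}; the proofs do not rely on it. Let $\delta=1/56$, and let $\psi$ be the odd function with $\psi(t)=\max\{0,\min\{t,\delta,3\delta-t\}\}$ for $t\ge0$. With $\Psi'=\psi$, consider the noiseless game
\[
F(\theta,\alpha)=\Psi(\theta-\delta)-\Psi(\alpha),\qquad\nabla F(\theta,\alpha)=\big(\psi(\theta-\delta),\psi(\alpha)\big).
\]
Assumptions~\ref{as:oracle}--\ref{as:minty} hold with $\sigma=0$, $L=1$, $\x_*=(\delta,0)$ and any $G_\infty\ge\delta$.

Run Algorithm~\ref{alg} with $\beta_{1,k}=0$, $\eta\in[\delta,1]$ and $\tv_0=(\eta^2,1)$. Since $\|\vv_k\|_\infty\le\delta^2$, we have $\tv_k=\tv_0$ for all $k$. The $\alpha$-coordinates stay at zero, and for $k=1,2,\dots$ the $\theta$-coordinates are
\[
\z_k:\ 0,\ 2\delta,\ -\delta,\ 2\delta,\ -\delta,\ \dots\qquad\qquad\x_k:\ \delta,\ 0,\ \delta,\ 0,\ \delta,\ \dots
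\]
Thus Assumption~\ref{as:bounded} holds with $D=2\delta$, but $\|\nabla F(\z_k)\|=\delta$ for every $k$, and~\eqref{eq:main} fails for large $N$.

Now take $G_0=1$, so that the printed condition $G_0^2\le\|\tv_0\|_\infty$ holds. Both of the following choices meet the step size and momentum conditions of~\cite{btm}.

\smallskip
\noindent\textbf{(I)} With $\eta=\delta$ and $G_\infty=1$, only the lower bound in Assumption~\ref{as:init} is violated.

\noindent\textbf{(II)} With $\eta=1$ and $G_\infty=\delta$, only the upper bound in Assumption~\ref{as:init} is violated.

\section*{Appendix}

The two proofs below use only the update rules, the assumptions and~\eqref{eq:basic}.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem}}]
Let $1\le k<N$. The updates give $H_{k+1}(\x_k-\x_{k+1})=\eta\,\m_{k+1}$ and $\x_k+\x_{k+1}=2\z_{k+1}+\eta(2\dd_k-\dd_{k+1})$. Factoring a difference of squares, we get
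\begin{align}
\Delta_k&:=\|\x_k-\x_*\|_{H_{k+1}}^2-\|\x_{k+1}-\x_*\|_{H_{k+1}}^2\nonumber\\
&\phantom{:}=2\eta\langle\m_{k+1},\z_{k+1}-\x_*\rangle+\eta^2\langle\m_{k+1},2\dd_k-\dd_{k+1}\rangle .\label{eq:identity}
\end{align}
In the last term, we use $H_{k+1}^{-1}\preceq H_k^{-1}$ and complete the square:
\begin{align}
\langle\m_{k+1},2\dd_k-\dd_{k+1}\rangle
&\ge\langle\m_{k+1},H_k^{-1}(2\m_k-\m_{k+1})\rangle
=\|\dd_k\|_{H_k}^2-\|\m_{k+1}-\m_k\|_{H_k^{-1}}^2\nonumber\\
&\ge G_0\|\dd_k\|^2-G_0^{-1}\|\m_{k+1}-\m_k\|^2 .\label{eq:square}
\end{align}
On the other hand, $H_{k+1}-H_k\succeq0$ and $\|\x_k-\x_*\|\le D$, so
\[
\Delta_k\le\|\x_k-\x_*\|_{H_k}^2-\|\x_{k+1}-\x_*\|_{H_{k+1}}^2+D^2\tr(H_{k+1}-H_k).
\]
This telescopes to $\sum_{k=1}^{N-1}\Delta_k\le D^2\tr H_1+D^2\tr(H_N-H_1)\le dG_\infty D^2$. Inserting~\eqref{eq:square} in~\eqref{eq:identity}, summing over $k$ and dividing by $\eta^2$ proves~\eqref{eq:lem}.
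\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm}}]
Put $\e_k=\m_k-\g_k$, and let
\[
S=\sum_{k=1}^{N-1}\E\|\dd_k\|^2,\qquad V=\sum_{k=1}^{N}\E\|\e_k\|^2 ,
\]
both of which are finite by~\eqref{eq:basic}. We have $\e_k=(1-\beta_{1,k})(\hg_k-\g_k)+\beta_{1,k}(\m_{k-1}-\g_k)$ and $\E\|\hg_k-\g_k\|^2\le\sigma^2/m$. Convexity of $\|\cdot\|^2$ and~\eqref{eq:basic} therefore give
\begin{equation}\label{eq:V}
V\le N\sigma^2/m+4dG_\infty^2B .
\end{equation}
Steps~1 and~2 bound the two sums on the right of~\eqref{eq:lem}, and Step~3 concludes.

\medskip
\noindent\textbf{Step 1} (Minty condition). Let $k\ge2$. The point $\z_k$ is determined before the $k$th batch is drawn, so $\E\langle\hg_k,\z_k-\x_*\rangle=\E\langle\g_k,\z_k-\x_*\rangle\ge0$. Moreover, $\|\z_k-\x_*\|=\|2\x_{k-1}-\x_{k-2}-\x_*\|\le2D$. Hence
\begin{equation}\label{eq:minty}
\E\langle\m_k,\z_k-\x_*\rangle\ge\beta_{1,k}\,\E\langle\m_{k-1},\z_k-\x_*\rangle\ge-2\sqrt d\,G_\infty D\,\beta_{1,k}.
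\end{equation}

\medskip
\noindent\textbf{Step 2} (Smoothness). Since $\z_{k+1}-\z_k=-\eta(2\dd_k-\dd_{k-1})$, Assumption~\ref{as:lip} yields
\begin{align*}
\|\m_{k+1}-\m_k\|^2&\le2\|\g_{k+1}-\g_k\|^2+2\|\e_{k+1}-\e_k\|^2\\
&\le2\eta^2L^2\big(6\|\dd_k\|^2+3\|\dd_{k-1}\|^2\big)+4\|\e_{k+1}\|^2+4\|\e_k\|^2 .
\end{align*}
Summing, and using $\dd_0=\mathbf{0}$ and $\eta L\le G_0/6$, we obtain
\begin{equation}\label{eq:smooth}
\sum_{k=1}^{N-1}\E\|\m_{k+1}-\m_k\|^2\le18\eta^2L^2S+8V\le\tfrac12G_0^2S+8V .
\end{equation}

\medskip
\noindent\textbf{Step 3} (Conclusion). Take expectations in~\eqref{eq:lem}, apply~\eqref{eq:minty} and~\eqref{eq:smooth}, and move $\frac12G_0S$ to the left:
\[
\tfrac12G_0S\le\frac{dG_\infty D^2}{\eta^2}+\frac{4\sqrt d\,G_\infty DB}{\eta}+\frac{8V}{G_0}.
\]
Finally, use $\g_k=H_k\dd_k-\e_k$ for $k<N$, and $\|\g_N\|^2\le dG_\infty^2$. As $\rho\ge1$, this gives
\[
\sum_{k=1}^N\E\|\g_k\|^2\le dG_\infty^2+2G_\infty^2S+2V
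\le G_\infty^2\Big(d+\frac{4\rho dD^2}{\eta^2}+\frac{16\rho\sqrt d\,DB}{\eta}\Big)+34\rho^2V .
\]
Substituting~\eqref{eq:V} and dividing by $N$ proves~\eqref{eq:main}.
\end{proof}

\end{document}
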